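# Accuracy Limits of the Bilevel Framework for the Macroscopic Optimization of Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately $N$ agents can reproduce a target density in the bilevel framework of Brumali, Carnevale, Martínez and Notarstefano. We consider the model of their experiments in any dimension $d$: positions in $[-1,1]^d$, $m<dN$ tensor Legendre statistics, a ridge-regularized maximum likelihood lower level, and a Kullback–Leibler upper level. For log-densities in a Hölder ball of order $s$, the worst-case optimal cost under the best model order and ridge weight is $N^{-r}$ up to a polylogarithmic factor. The exponent is $r=2s/d$ for $s\le d$, stalls at $r=2$ for $d\le s\le 2d$, and is $r=s/d$ for $s\ge 2d$. For $s<2d$, ridge weights below $N^{-2}$ give a strictly smaller exponent, which we also determine. The lower bounds hold for every configuration, so no algorithm can beat them. The upper bounds are existence results.

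## I. INTRODUCTION

A large swarm is conveniently steered through a compressed description of its density. In [1], this description is the parameter of an exponential family with $m$ statistics, fitted to the agents' positions by regularized maximum likelihood. The positions are then optimized so that the fitted density approaches a target. The distributed algorithm BILD-MACRO of [1] is shown there to approach the stationary points of this bilevel problem, and [2] treats more general estimators with less communication. Both works present $m$ as a trade-off between accuracy and cost. Neither quantifies the accuracy that $N$ agents can reach.

Two classical lines of work bear on this question. Polynomial exponential families approximate an $s$-smooth density with divergence of order $m^{-2s/d}$; see [3] for $d=1$. As the swarm has $dN$ coordinates, this suggests the accuracy $N^{-2s/d}$. However, agents have equal weights, and Bernstein [4] showed that an equal-weight quadrature of degree $\kappa$ on an interval needs order $\kappa^2$ nodes. His theorem has been extended to other domains and to doubling weights [5]–[7]. These results decide when moments can be matched exactly. They do not give the cost of a mismatch, or say whether regularization can hide it.

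We answer both questions for the Legendre model of [1]. Our main result is the optimal accuracy exponent over all model orders with $m<dN$ and all ridge weights. The rate $N^{-2s/d}$ is attained, up to logarithms, exactly when $s\le d$, and for $s\ge2d$ only its square root is attained. The result rests on bounds for a fixed model. These include a quantitative form of Bernstein's theorem that is sharp up to constants for small ridge weights, and a floor of order $N^{-2}$ that persists for every bounded ridge weight.

The threshold $N\asymp m^2$ for exact matching is Bernstein's phenomenon, and we do not claim it as new. Our constructions use the fixed-point idea of [8], iterated rounding [9], and the Gram–Schmidt walk [10]. The last is applied through factorization norms, in the spirit of [11], [12].

Section II fixes the model and Section III states the results, which are proved in Section IV. Section V specializes them to the plane. The lemmas are proved in the Appendix.

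*Notation.* Let $\sigma$ be the uniform probability measure on $\mathcal S=[-1,1]^d$. Densities and the norms $\|\cdot\|_1,\|\cdot\|_2$ refer to $\sigma$, and $\|\cdot\|$ is the Euclidean norm. We write $\nu[v]=\int v\,d\nu$ and identify a function $f$ with the measure $f\sigma$. With $\psi(t)=t\ln t-t+1$, we have $\mathrm{KL}(p\|q)=q[\psi(p/q)]$ and $\chi^2(p\|q)=q[(p/q-1)^2]$. The constant $C$ and the constants in $\lesssim,\gtrsim,\asymp$ depend only on $d$ and on the parameters $s,B$ below. For multi-indices, $|a|=\sum_j a_j$, and $a\wedge a'$ is the entrywise minimum.

## II. PROBLEM SETUP

### A. The Bilevel Problem

A configuration $x\in\mathcal S^N$ has empirical measure $\mu_x=\frac1N\sum_i\delta_{x_i}$. For $k\in\{0,\dots,\kappa\}^d$, let $\phi_k(z)=\prod_jP_{k_j}(z_j)$, where the Legendre polynomials satisfy $P_j(1)=1$. These $m=(\kappa+1)^d$ statistics form a vector $\phi$ and span a space $V$. For $y\in\mathbb R^m$, let
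$$u_y=y^\top\phi,\qquad Z(y)=\sigma[e^{u_y}],\qquad p_y=e^{u_y}/Z(y).$$
Given a ridge weight $w>0$ and a target $p^\star$, the problem of [1, Sec. V] is
$$\ell^\star=\min_{x\in\mathcal S^N}\ell(x),\qquad \ell(x)=\mathrm{KL}(p_{\theta(x)}\|p^\star),$$
$$\theta(x)=\operatorname*{argmin}_y\Big\{-\mu_x[u_y]+\ln Z(y)+\tfrac w2\|y\|^2\Big\}.$$
Throughout, we keep the compression requirement of [1].

**Assumption 1.** $\kappa\ge1$ and $m<dN$. □

### B. The Lower-Level Optimality Condition

Let $\lambda_k=1/\sigma[\phi_k^2]=\prod_j(2k_j+1)$, and define $D$ on polynomials by $D\phi_k=\lambda_k\phi_k$. Then $\sigma[\phi\,Du_y]=y$. Let $K(z,z')=\phi(z)^\top\phi(z')$ and $K\nu=\phi^\top\nu[\phi]$. We write $\nu\equiv\nu'$ when two signed measures agree on $V$.

The optimality condition for $\theta=\theta(x)$ has the three equivalent forms
$$\mu_x[\phi]=p_\theta[\phi]+w\theta,\qquad \mu_x\equiv p_\theta+wDu_\theta,\qquad wu_\theta=K(\mu_x-p_\theta).\tag{1}$$
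Since $\phi_0=1$, it implies $\sigma[u_\theta]=0$.

We call a target **$B$-regular** if $p^\star=p_{y^\star}$ and $u^\star=u_{y^\star}$ satisfies
$$\sigma[u^\star]=0,\qquad \|u^\star\|_\infty\le B,\qquad w\|Du^\star\|_\infty\le\tfrac12e^{-2B}.$$
The uniform target is regular for all $\kappa$ and $w$. For a regular target, $e^{-2B}\le p^\star\le e^{2B}$, and
$$q^\star=p^\star+wDu^\star$$
is a probability density between $\frac12p^\star$ and $\frac32p^\star$.

## III. ACCURACY LIMITS

Fix $s,B>0$, and let $\mathcal F$ be the set of densities with Hölder norm $\|\ln p^\star\|_{C^s(\mathcal S)}\le B$. The best accuracy that the framework can guarantee on $\mathcal F$ is
$$R_N=\inf_{\kappa,w}\ \sup_{p^\star\in\mathcal F}\ \ell^\star,$$
where $\kappa$ obeys Assumption 1 and $w>0$. Let $R_N^0$ be the same quantity with $w$ restricted to $(0,N^{-2}]$.

**Theorem 1.** There is $b=b(d)$ such that, for all sufficiently large $N$,
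$$N^{-r}\lesssim R_N\lesssim N^{-r}\ln^bN,\qquad r=\begin{cases}2s/d,& s\le d,\\ 2,& d\le s\le2d,\\ s/d,& s\ge2d.\end{cases}$$
The logarithm can be dropped for $s\ge2d$. Moreover,
$$R_N^0\asymp\begin{cases}\big(N^{-2}\ln^{d-1}N\big)^{s/(s+d)},& s<d,\\ N^{-s/d},& s\ge d.\end{cases}$$
□

The second theorem concerns a fixed model. Define
$$\Lambda=\max\Big\{1,\ \ln\min\Big\{\frac Nm,\frac{m^2}N\Big\}\Big\},\qquad \mathcal E=\Big(\frac mN\Big)^2\Lambda^{d-1}.$$
Assumption 1 gives $\mathcal E\lesssim1$.

**Theorem 2.** Let Assumption 1 hold and let $p^\star$ be $B$-regular. There are $c_0,C_0>0$, depending only on $d$ and $B$, and $b=b(d)$ with the following properties.

(i) If $N\le c_0m^2$, then every configuration satisfies
$$\ell(x)\gtrsim\frac{\Lambda^{d-1}}{(1+w)^2N^2}.$$
If also $w\le N^{-2}$, then every configuration satisfies $\ell(x)\gtrsim\mathcal E$.

(ii) If $N\ge C_0m$, then $\ell^\star\lesssim\mathcal E$. If $N\ge C_0m^2$, then $\ell^\star=0$.

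(iii) If $N\ge C_0$, then $\ell^\star\lesssim(wN)^{-2}\ln^bN$. □

In particular, $\ell^\star\asymp\mathcal E$ when $w\le N^{-2}$ and $C_0m\le N\le c_0m^2$.

**Remark 1.** Near the boundary, the statistics resolve cells of volume below $1/N$. Such a cell is either empty or overfull, and these cells have total volume of order $\mathcal E$. A bounded ridge weight can reduce the resulting cost by a factor of order at most $m^2$. The remaining $N^{-2}$ produces the plateau in Theorem 1. □

**Remark 2.** The lower bounds apply to every iterate and every equilibrium of any algorithm, distributed or not. We do not claim that BILD-MACRO finds the configurations that give the upper bounds. As in [1], the cost measures the fitted density. In (iii), the agents themselves follow $q^\star$, which compensates for the shrinkage. □

## IV. ANALYSIS

### A. Preparatory Results

The first two lemmas describe the lower level.

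**Lemma 1.** We have $0\le K\le m$ and $\sigma[K(z,\cdot)]=1$. For $v\in V$, we have $\|Dv\|_2\lesssim m\|v\|_2$ and $\|Dv\|_\infty\lesssim m\|v\|_\infty$. □

**Lemma 2.** For all $x$ and $y$, and all densities $q$,
$$\mathrm{KL}(p_{\theta(x)}\|p_y)\le\mathrm{KL}(q\|p_y)+\tfrac1{4w}\big\|\mu_x[\phi]-q[\phi]-wy\big\|^2.\tag{2}$$
For positive densities $p,\bar p,p^\star$,
$$\mathrm{KL}(p\|p^\star)\le2\,\mathrm{KL}(p\|\bar p)+\chi^2(\bar p\|p^\star).\tag{3}$$
□

Next we describe the boundary layer. Let $\tau(t)=\sqrt{1-t^2}$ and $\varrho(z)=\prod_j(\tau(z_j)+1/\kappa)$. With $J=\lfloor\log_2\kappa\rfloor$, partition $[-1,1]$ into
$$I_a=\{2^{-a-1}<\tau\le2^{-a}\}\quad(0\le a<J),\qquad I_J=\{\tau\le2^{-J}\}.$$
The blocks $\mathcal S_a=\prod_jI_{a_j}$, with $a\in\{0,\dots,J\}^d$, partition $\mathcal S$. They satisfy $\sigma(\mathcal S_a)\asymp4^{-|a|}$, and $\varrho\asymp2^{-|a|}$ on $\mathcal S_a$.

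**Lemma 3.** Fix $t>0$, on which the constants may depend. Then
$$\int_{\{\varrho\le tm/N\}}\Big(\frac m{N\varrho}\Big)^{3/2}d\sigma\lesssim\mathcal E.$$
If $N/m^2$ is small enough, then $\sigma\{\varrho\le tm/N\}\gtrsim\mathcal E$. □

The next lemma drives the lower bounds.

**Lemma 4.** Let $q,p^\star\asymp1$ be densities and let $N/m^2$ be small enough. If $\mu_x\equiv q+(p-p^\star)+h$ for a density $p$ and a function $h$, then
$$\mathrm{KL}(p\|p^\star)+\|h\|_2^2\gtrsim\mathcal E.$$
□

The last two lemmas construct configurations.

**Lemma 5.** There is $A=A(d)$ such that every density $q\ge Am/(N\varrho)$ satisfies $q\equiv\mu_x$ for some $x\in\mathcal S^N$. □

**Lemma 6.** Let $q\asymp1$ be a density and let $N$ be large enough. There are $x\in\mathcal S^N$ and $\Gamma\lesssim(\ln N)^{b'}$, with $b'=b'(d)$, such that the measures $e_a=(\mu_x-q)|_{\mathcal S_a}$ satisfy, for all $a,a'$,
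$$\sup_{\mathcal S_{a'}}|Ke_a|\le\frac\Gamma N2^{|a\wedge a'|},\qquad\|e_a[\phi]\|^2\le\frac\Gamma N2^{-|a|}.\tag{4}$$
□

Appendices A–F prove Lemmas 1–6, in that order.

### B. Proof of Theorem 2

Write $p=p_{\theta(x)}$, $u=u_{\theta(x)}$ and $Z=Z(\theta(x))$.

*Part (i), arbitrary $w$.* We may assume $\ell(x)\le\Lambda^{d-1}/N^2$. Lemma 1 and Pinsker's inequality give
$$\|Kp\|_\infty\le\|p^\star\|_\infty+m\sqrt{2\ell(x)}\lesssim1+\sqrt{\mathcal E}\lesssim1.$$
Since $K\mu_x\ge0$, identity (1) gives $wu\ge-\|Kp\|_\infty$. Since $\ln Z=p[u]-\mathrm{KL}(p\|1)$, it also gives
$$w\ln Z\le w\,p[u]=\mu_x[Kp]-\|p[\phi]\|^2\le\|Kp\|_\infty.$$
Hence $\ln(p/p^\star)\ge-C(1+1/w)$ everywhere.

For $t\ge\frac12$ we have $\ln^2t\lesssim\psi(t)$, and for $t<\frac12$ we have $\psi(t)\gtrsim1$. Therefore
$$\|\ln(p/p^\star)\|_2^2\lesssim(1+1/w)^2\ell(x).$$
The polynomial $u-u^\star$ has zero mean and differs from $\ln(p/p^\star)$ by a constant, so it obeys the same bound. By Lemma 1, $h=wD(u-u^\star)$ satisfies
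$$\|h\|_2^2\lesssim m^2(1+w)^2\ell(x).$$
By (1), $\mu_x\equiv q^\star+(p-p^\star)+h$. Lemma 4 now yields $\mathcal E\lesssim m^2(1+w)^2\ell(x)$, as claimed.

*Part (i), $w\le N^{-2}$.* By (1), $\|\theta\|\le2\sqrt m/w$. Markov's inequality $|P_k'|\le k^2$ then shows that $u$ has Lipschitz constant $\lesssim m^3/w$. Thus $p\ge\|p\|_\infty/e$ on a set of measure $\gtrsim(w/m^3)^d$, and $\ln\|p\|_\infty\lesssim\ln(m/w)$. Using (1) again,
$$w\|\theta\|^2=\mu_x[\ln p]-\mathrm{KL}(p\|1)\lesssim\ln(m/w).$$
It follows that
$$\|wDu\|_2^2=w^2\sum_k\lambda_k\theta_k^2\lesssim mw\ln\frac mw\lesssim\frac{m\ln N}{N^2}\le\sqrt{c_0}\,\mathcal E,$$
where the last step uses $m\ge\sqrt{N/c_0}$. Apply Lemma 4 with $q=p^\star$ and $h=wDu$. For small $c_0$, it gives $\ell(x)\gtrsim\mathcal E$.

*Part (ii).* Define
$$G=\Big\{\frac{Am}{N\varrho}>\frac{e^{-2B}}4\Big\},\qquad h=\frac{Am}{N\varrho}\mathbf 1_G,\qquad\beta=\sigma[h].$$
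Since $h\gtrsim1$ on $G$, Lemma 3 gives $\beta\lesssim\sigma[h^{3/2}]\lesssim\mathcal E$. Thus $\beta\le\frac14$ if $N\ge C_0m$ and $C_0$ is large.

The density $q=(1-\beta)p^\star+h$ satisfies
$$q+wDu^\star\ge\tfrac14p^\star+h\ge\frac{Am}{N\varrho}.$$
Lemma 5 provides $x$ with $\mu_x\equiv q+wDu^\star$. Inequality (2) with $y=y^\star$ gives
$$\ell(x)\le\mathrm{KL}(q\|p^\star)\lesssim\beta^2+\sigma[h^{3/2}]\lesssim\mathcal E.$$
Here we used $\psi(1-\beta)\le\beta^2$ off $G$ and $\psi(t)\lesssim1+t^{3/2}$ on $G$. If $N\ge C_0m^2$, then $G$ is empty because $\varrho>1/m$. In that case $q=p^\star$ and $\ell(x)=0$.

*Part (iii).* Apply Lemma 6 to $q^\star$, and set $\Gamma_1=(J+1)^d\Gamma$. Call $a$ *inner* if $2^{|a|}\le wN/\Gamma_1$, and *outer* otherwise. Define
$$y=y^\star+\frac1w\sum_{a\text{ inner}}e_a[\phi],\qquad v=u_y-u^\star=\frac1w\sum_{a\text{ inner}}Ke_a.$$
The first bound in (4) gives $\|v\|_\infty\le1$, and also $|v|\le\Gamma_12^{|a'|}/(wN)$ on $\mathcal S_{a'}$. Hence
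$$\|v\|_2^2\lesssim\frac{(J+1)^d\Gamma_1^2}{(wN)^2}.$$
Since $v$ is bounded, both $\mathrm{KL}(p^\star\|p_y)$ and $\chi^2(p_y\|p^\star)$ are $\lesssim\|v\|_2^2$.

Furthermore, $\mu_x[\phi]-p^\star[\phi]-wy=\sum_{a\text{ outer}}e_a[\phi]$. The second bound in (4) gives
$$\frac1w\Big\|\sum_{a\text{ outer}}e_a[\phi]\Big\|^2\le\frac{(J+1)^{2d}\Gamma\Gamma_1}{(wN)^2}.$$
Apply (2) with $q=p^\star$, and then (3) with $\bar p=p_y$. Since $J\lesssim\ln N$, the claim follows. ∎

### C. Proof of Theorem 1

*Lower bounds.* Fix $\kappa$ and $w$, and let $\mathcal R=\sup_{\mathcal F}\ell^\star$. We first show that
$$\mathcal R\gtrsim m^{-2s/d}.\tag{5}$$
Take $p^\star\propto e^f$ with $f=\epsilon\kappa^{-s}\sin(4\pi\kappa z_1)$. For a small $\epsilon=\epsilon(d,s,B)$, this target lies in $\mathcal F$. For every $y$, we have $\ln(p_y/p^\star)=v-f$ with $v\in V$.

Each line parallel to the first axis contains $4\kappa$ periods of $f$. On such a line, either $v$ vanishes identically, or it has no zero inside at least $3\kappa$ of the periods. On half of each such period, $|v-f|\ge|f|$. Hence $|v-f|\ge\epsilon\kappa^{-s}/2$ on a set of measure at least $\frac14$. Since $\psi(e^t)\gtrsim\min\{t^2,1\}$, we obtain (5).

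Next we show that large ridge weights are useless. By (1) and Lemma 1, $\|u_\theta\|_1\le2/w$. Take $p^\star\propto e^{\epsilon z_1}$, which lies in $\mathcal F$ for small $\epsilon$. If $w\ge64/\epsilon$, then $|u_\theta|\le\epsilon/4$ outside a set of measure at most $\frac18$. Now
$$\ln(p_\theta/p^\star)=u_\theta-\epsilon z_1-\text{const},$$
and the sets $\{z_1>\frac12\}$ and $\{z_1<-\frac12\}$ each have measure $\frac14$. Inside one of them, $|\ln(p_\theta/p^\star)|\ge\epsilon/4$ on a set of measure at least $\frac18$. Thus $\mathcal R\gtrsim1$ in this case.

Now let $w<64/\epsilon$. If $N>c_0m^2$, then (5) gives $\mathcal R\gtrsim N^{-s/d}$. Otherwise, Theorem 2(i) for the uniform target gives $\mathcal R\gtrsim N^{-2}$. In all cases, (5) and Assumption 1 also give $\mathcal R\gtrsim N^{-2s/d}$. Hence
$$\mathcal R\gtrsim N^{-\min\{2s/d,\ \max\{2,\,s/d\}\}}=N^{-r}.$$

For $R_N^0$, Theorem 2(i) gives $\mathcal R\gtrsim\mathcal E$ whenever $N\le c_0m^2$. In that range $\mathcal E\gtrsim1/N$, which together with (5) settles the case $s\ge d$. For $s<d$, put
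$$m_*=\big(N^2/\ln^{d-1}N\big)^{d/(2s+2d)}.$$
Up to logarithms, this is a power of $N$ with exponent in $(\frac12,1)$. It satisfies $m_*^{-2s/d}=(m_*/N)^2\ln^{d-1}N$, which is the claimed rate. If $m\le m_*$, we use (5). If $m>m_*$, then $N\le c_0m^2$ for large $N$, and either $\Lambda\asymp\ln N$ or $m\ge m_*\ln^dN$. In both cases $\mathcal E\gtrsim m_*^{-2s/d}$.

*Upper bounds.* Let $p^\star\in\mathcal F$. By Jackson's theorem [13], for each $j\ge1$ there is a polynomial $v_j$, of degree at most $j$ in each variable, with $\|v_j-\ln p^\star\|_\infty\lesssim j^{-s}$. Put $\bar u=v_\kappa-\sigma[v_\kappa]$ and $\bar p\propto e^{\bar u}$. Then $\|\bar u\|_\infty\lesssim1$ and $\chi^2(\bar p\|p^\star)\lesssim m^{-2s/d}$.

Telescope along the orders $1,2,4,\dots,2^J,\kappa$ and apply Lemma 1 at each order. This gives
$$\|D\bar u\|_\infty\lesssim m^{(1-s/d)_+}\ln m.$$
Hence $\bar p$ is $B'$-regular, with $B'\lesssim1$, whenever
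$$w\le\bar w:=\frac{c}{m^{(1-s/d)_+}\ln m}$$
for a small $c=c(d,s,B)$. For large $N$, this range includes $w=N^{-2}$. Let $\bar\ell^\star$ be the optimal value for the target $\bar p$. Then (3) gives
$$\ell^\star\le2\bar\ell^\star+Cm^{-2s/d}.$$
We use three tunings, none of which depends on $p^\star$.

- Take the largest $\kappa$ with $C_0m^2\le N$, and $w=N^{-2}$. Theorem 2(ii) gives $\bar\ell^\star=0$, so $R_N\le R_N^0\lesssim N^{-s/d}$.
- For $s<d$, take $m\asymp m_*$ and $w=N^{-2}$. Theorem 2(ii) gives $R_N^0\lesssim m_*^{-2s/d}$.
- Take the largest $\kappa$ with $m<N$, and $w=\bar w$. Theorem 2(iii) gives $R_N\lesssim N^{-2\min\{s/d,1\}}\ln^{b+2}N$.

After renaming $b$, these match all the lower bounds. ∎

## V. THE PLANAR SWARM

The experiments of [1] have $d=2$, where counting parameters suggests the exponent $s$. The table gives the true exponents and the orders of magnitude of a tuning that attains them.

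| Smoothness | Exponent of $R_N$ | $\kappa$ | $w$ | Exponent of $R_N^0$ |
|---|---|---|---|---|
| $s<2$ | $s$ | $N^{1/2}$ | $N^{s/2-1}/\ln N$ | $2s/(s+2)$ |
| $2\le s<4$ | $2$ | $N^{1/2}$ | $1/\ln N$ | $s/2$ |
| $s\ge4$ | $s/2$ | $N^{1/4}$ | $N^{-2}$ | $s/2$ |

The ridge term therefore improves the attainable exponent whenever $s<4$. For $s\ge4$, order $\sqrt N$ statistics already give the optimal rate, and more statistics cannot improve it.

## VI. CONCLUSIONS

We found the optimal accuracy exponent of the Legendre model of [1] on Hölder classes, in every dimension and under the compression requirement $m<dN$. Two finer questions remain open. We have not determined the power of the logarithm in $R_N$ for $s<2d$. For a fixed model with $N^{-2}<w\ll1$, the bounds of Theorem 2 do not match in general, although this gap does not affect Theorem 1.

## APPENDIX

We use Richter's theorem [14]: given finitely many integrable functions, a finite positive measure on a set can be replaced by finitely many positive atoms in that set without changing their integrals. Standard facts on Legendre polynomials are from [15]. Bernstein's and Markov's inequalities are in [13].

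### A. Proof of Lemma 1

It suffices to treat $d=1$ and apply the result in each variable. Fejér's inequality [16] states that $\sum_{k\le\kappa}P_k\ge0$ on $[-1,1]$. Together with the product formula
$$P_k(z)P_k(z')=\frac1\pi\int_0^\pi P_k\big(zz'+\tau(z)\tau(z')\cos t\big)\,dt,$$
it gives $K\ge0$. The other claims on $K$ and the $L^2$ bound follow from $|P_k|\le1$ and orthogonality.

For the uniform bound, write $D^2=I-4\Delta$, where $\Delta v=((1-z^2)v')'$. Bernstein's and Markov's inequalities give $\|\Delta v\|_\infty\le2\kappa^2\|v\|_\infty$. The semigroup $e^{t\Delta}$ is the heat semigroup of the sphere on zonal functions, so it contracts the uniform norm. Hence
$$\|v-e^{-tD^2}v\|_\infty\le\min\{2,9t\kappa^2\}\|v\|_\infty.$$
The claim follows from the identity
$$Dv=\frac1{2\sqrt\pi}\int_0^\infty\big(v-e^{-tD^2}v\big)\,t^{-3/2}\,dt,$$
which is checked on each $P_k$. ∎

### B. Proof of Lemma 2

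The argument is the usual one for regularized maximum entropy; compare [17]. Let $\xi=\mu_x[\phi]-q[\phi]-wy$. By (1), $q[\phi]-p_\theta[\phi]=w(\theta-y)-\xi$. Hence
$$\mathrm{KL}(q\|p_y)-\mathrm{KL}(p_\theta\|p_y)=\mathrm{KL}(q\|p_\theta)+(\theta-y)^\top\big(w(\theta-y)-\xi\big)\ge-\frac{\|\xi\|^2}{4w}.$$

For (3), put $f=\ln(\bar p/p^\star)$, so that $\mathrm{KL}(p\|p^\star)=\mathrm{KL}(p\|\bar p)+p[f]$. Jensen's inequality gives $p[f]\le\mathrm{KL}(p\|\bar p)+\ln\bar p[e^f]$. Finally, $\bar p[e^f]=1+\chi^2(\bar p\|p^\star)$. ∎

### C. Proof of Lemma 3

For $0\le j\le dJ$, the number of indices $a$ with $|a|=j$ is
$$M_j\asymp\big(1+\min\{j,dJ-j\}\big)^{d-1}.$$
Indeed, by symmetry we may assume $j\le dJ/2$. The first $d-1$ entries then take at most $j+1$ values each, and they can be chosen freely within distance $j/(2d^2)$ of $j/d$.

Let $j_0=\log_2(N/m)\ge-\log_2d$. Since $dJ-j_0=\log_2(m^2/N)+O(1)$, we have $M_j\lesssim(\Lambda+|j-j_0|)^{d-1}$. The integral is therefore at most a constant times
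$$\sum_{j\ge j_0-C}M_j\,2^{3(j-j_0)/2}\,4^{-j}\lesssim4^{-j_0}\Lambda^{d-1}=\mathcal E.$$

For the lower bound, take $j=\lceil j_0\rceil+j_1$, with a constant $j_1$ so large that $j\ge0$ and $\varrho\le tm/N$ on all blocks with $|a|=j$. If $N/m^2$ is small, then $j\le dJ$. These blocks have total measure $\asymp M_j4^{-j}\asymp\mathcal E$. ∎

### D. Proof of Lemma 4

*A polynomial partition of unity.* Let $\mathcal J(t)$ be the Jackson kernel, proportional to $(\sin(lt/2)/\sin(t/2))^4$ with $l=\lfloor\kappa/2\rfloor+1$, and with unit integral over a period. It has degree at most $\kappa$. It satisfies $\mathcal J(t)\gtrsim\kappa$ for $|t|\le1/\kappa$, and $\mathcal J(t)\lesssim\kappa(1+\kappa|t|)^{-4}$ for $|t|\le\pi$.

Split $[0,\pi]$ into equal intervals $T_1,\dots,T_\kappa$, and define
$$\eta_i(\cos t)=\int_{T_i}\big(\mathcal J(t-t')+\mathcal J(t+t')\big)\,dt'.$$
Products of the sets $\cos T_i$ partition $\mathcal S$ into cells $Q$. The corresponding products $\eta_Q\in V$ are nonnegative and sum to one.

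For cells with indices $i$ and $i'$, let $\langle Q,Q'\rangle=\prod_j(1+|i_j-i'_j|)$. Then
$$\eta_Q\gtrsim1\text{ on }Q,\qquad\eta_Q\lesssim\langle Q,Q'\rangle^{-4}\text{ on }Q',\qquad\sigma(Q')\lesssim\langle Q,Q'\rangle\,\sigma(Q).$$
Consequently $q[\eta_Q]\asymp\sigma(Q)$. Also, $\sigma(Q)\asymp\varrho/m$ on $Q$.

*The mismatch.* Put $f=p-p^\star+h$ and
$$\varepsilon_Q=\Big(\big|\mu_x[\eta_Q]-q[\eta_Q]\big|-\tfrac12q[\eta_Q]\Big)_+,\qquad E=\sum_Q\varepsilon_Q.$$
Since $\mu_x-q\equiv f$, we have
$$E\le\sigma\big[(|f|-q/2)_+\big]\lesssim\sigma\big[\min\{|f|,f^2\}\big]\lesssim\mathrm{KL}(p\|p^\star)+\|h\|_2^2.$$
The last step uses $\min\{|t-1|,(t-1)^2\}\lesssim\psi(t)$. It remains to prove that $E\gtrsim\mathcal E$.

Call $Q$ *crowded* if $\mu_x[\eta_Q]>3q[\eta_Q]$. For such a cell, $\mu_x(Q)\lesssim\mu_x[\eta_Q]\le2\varepsilon_Q$. Thus the agents in crowded cells have total mass $\lesssim E$.

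Any other cell satisfies $\mu_x(Q)\lesssim\sigma(Q)$. Because $N\mu_x(Q)$ is an integer, this improves to
$$\mu_x(Q)\le N\mu_x(Q)^2\lesssim N\sigma(Q)^2.$$
The agents in uncrowded cells therefore contribute to $\mu_x[\eta_Q]$ at most a constant times
$$N\sum_{Q'}\sigma(Q')^2\langle Q,Q'\rangle^{-4}\lesssim N\sigma(Q)^2.$$
Choose a constant $\epsilon>0$ such that this contribution is at most $\frac14q[\eta_Q]$ whenever $N\sigma(Q)\le\epsilon$. Call these cells *small*.

Sum the inequality $\frac12q[\eta_Q]\le\mu_x[\eta_Q]+\varepsilon_Q$ over the small cells. Since $\sum_Q\eta_Q=1$, the agents in crowded cells contribute $\lesssim E$ in total. Hence
$$\sum_{Q\text{ small}}\sigma(Q)\lesssim E.$$
The small cells cover $\{\varrho\le tm/N\}$ for a constant $t>0$, so Lemma 3 concludes the proof. ∎

### E. Proof of Lemma 5

Use the coordinates $z_j=\cos t_j$. They turn $V$ into the space $\mathcal T$ of trigonometric polynomials that are even and of degree at most $\kappa$ in each variable. Let $\omega$ be the uniform probability measure in $t\in[0,\pi]^d$, and set $\|f\|_\nabla=\sum_j\omega[|\partial_jf|]$.

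Split $[0,\pi]^d$ into $\kappa^d$ equal cubes $Q$, and let $Q^+$ be the concentric cube with triple side. Apply $\max_I|g|\le|I|^{-1}\int_I|g|+\int_I|g'|$ in each variable, followed by Bernstein's $L^1$ inequality. This gives
$$\sum_Q\max_{Q^+}|\partial^\alpha f|\le C\kappa^{d+|\alpha|-1}\|f\|_\nabla\qquad(f\in\mathcal T,\ |\alpha|\ge1),\tag{6}$$
with $C$ independent of $\alpha$. Let $M=(L\kappa)^d$, where the integer $L=L(d)$ is chosen in Step 3.

*Step 1: reserving mass.* For $d=1$ and $f\in\mathcal T$, we have $\|f\|_\infty\le3\kappa\,\omega[|f|]$. The set $\{\sin t<1/(8\kappa)\}$ therefore carries at most half of $\omega[|f|]$. Off this set, $d\omega/d\sigma\lesssim1/\varrho$. Thus $|\omega[f]|\lesssim\sigma[|f|/\varrho]$.

By the Hahn–Banach theorem, there is a function $\tilde\omega\equiv\omega$ with $|\tilde\omega|\lesssim1/\varrho$. Taking products extends this to every $d$. If $A$ is large in terms of $L$, then
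$$\nu=Nq-M\tilde\omega$$
is a nonnegative measure with integer mass $N-M$. It satisfies $\nu+M\omega\equiv Nq$.

*Step 2: rounding $\nu$.* We construct a sum $\hat\nu$ of $N-M$ unit atoms with
$$|(\hat\nu-\nu)[f]|\le C_1\kappa^{d-1}\|f\|_\nabla\qquad(f\in\mathcal T),\tag{7}$$
where $C_1$ does not depend on $L$.

In each cube, replace $\nu$ by finitely many atoms with the same integrals on $\mathcal T$. Let $n_j=\binom{j+d}d$, and perform stages $j=j_{\max},\dots,1,0$, starting with $n_{j_{\max}}$ larger than the number of atoms.

At stage $j$, suppose that more than $n_j$ weights in the cube are non-integer. Move these weights along a direction that preserves the moments in $t$ of total degree at most $j$, until one becomes an integer. Repeat until at most $n_j$ non-integer weights remain.

Stage $j$ changes at most $n_{j+1}$ weights per cube, each by at most one. By Taylor's formula and (6), all stages in all cubes change the integral of $f$ by at most
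$$C\kappa^{d-1}\|f\|_\nabla\sum_{j\ge0}n_{j+1}\frac{(d\pi)^{j+1}}{(j+1)!}\lesssim\kappa^{d-1}\|f\|_\nabla.$$

Each cube now has at most one non-integer weight. Order the cubes so that consecutive ones share a face. Replace the fractional parts by the increments of the integer parts of their partial sums. The total mass is an integer, so it is preserved. Summation by parts bounds the error by $C\kappa^{-1}\sum_Q\max_{Q^+}\|\nabla f\|$. With (6), this proves (7).

*Step 3: removing the error.* Let $t^1,\dots,t^M$ be the centers of the subcubes of side $\pi/(L\kappa)$. The midpoint rule is exact on $\mathcal T$, so $\sum_if(t^i)=M\omega[f]$. For $f\in\mathcal T$ with $\omega[f]=0$, define
$$t^i(f)=t^i+\frac\epsilon\kappa\operatorname{sat}\big(\nabla f(t^i)\big),$$
where $0<\epsilon\le1$ and $\operatorname{sat}$ clips each entry to $[-1,1]$. Taking cosines maps these points into $\mathcal S$.

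By (6) with $|\alpha|=2$, we have $\sum_{i,j}|\partial_jf(t^i)|\ge(1-C/L)M\|f\|_\nabla$. Taylor's formula, (6), and $g\operatorname{sat}(g)\ge|g|-1$ then give
$$\sum_if(t^i(f))\ge\frac{\epsilon M}\kappa\Big(\big(1-C/L-C\epsilon\big)\|f\|_\nabla-d\Big).$$
Choose $\epsilon$ small and then $L$ large, so that $1-C/L-C\epsilon\ge\frac12$ and $\epsilon L^d\ge4C_1$. By (7), the signed measure
$$\Psi_f=\hat\nu+\sum_i\delta_{t^i(f)}-Nq$$
satisfies $\Psi_f[f]>0$ whenever $\|f\|_\nabla>4d$.

The functional $\Psi_f$ on $\mathcal T$ depends continuously on $f$. By Brouwer's theorem, there is $f$ for which $\Psi_f$ vanishes on $\{g\in\mathcal T:\omega[g]=0\}$. Since $\Psi_f$ has zero mass, it vanishes on all of $\mathcal T$. Its $N$ unit atoms form the required configuration. ∎

### F. Proof of Lemma 6

*Step 1: a kernel estimate.* For a kernel $H$ on a product set, let $\|H\|_\otimes$ be the infimum of $\sum_l\|f_l\|_\infty\|g_l\|_\infty$ over all representations $H(z,z')=\sum_lf_l(z)g_l(z')$. This norm dominates the uniform norm, and it is submultiplicative under pointwise and tensor products. We claim that
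$$\|K\|_\otimes\lesssim2^{|a\wedge a'|}\ln^d(2\kappa)\quad\text{on }\mathcal S_a\times\mathcal S_{a'}.\tag{8}$$
It suffices to treat $d=1$ and $a\le a'$.

The bounds $|P_k|\le1$ and $|P_k|\le(2/(\pi k\tau))^{1/2}$ give $|P_k|\lesssim(2^a/(k+1))^{1/2}$ on $I_a$, for $k\le\kappa$. Summing over $k$ proves (8) when $a'\le a+1$.

Now let $a'\ge a+2$, so that $\tau(z')\le\tau(z)/2$. The expansion
$$\frac1{z'-z}=(z+z')\sum_{l\ge0}\frac{\tau(z')^{2l}}{\tau(z)^{2l+2}}$$
shows that $\|(z-z')^{-1}\|_\otimes\lesssim4^a$. Put
$$U_k=zP_k-P_{k+1}=\frac{(1-z^2)P_k'}{k+1}.$$
Bernstein's inequality gives $|U_k|\le\tau$. The Christoffel–Darboux formula for $H_k=\sum_{j\le k}(2j+1)P_j(z)P_j(z')$ reads
$$H_k=(k+1)\Big(P_k(z)P_k(z')+\frac{P_k(z)U_k(z')-U_k(z)P_k(z')}{z-z'}\Big).$$
Thus $\|H_k\|_\otimes\lesssim(k+1)2^a$. Summation by parts gives
$$K=\frac{H_\kappa}{2\kappa+1}+\sum_{k<\kappa}\frac{2H_k}{(2k+1)(2k+3)},$$
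and (8) follows.

Rescaling the terms of a near-optimal representation gives vectors in $\ell^2$ such that, on $\mathcal S_a\times\mathcal S_{a'}$,
$$K(z,z')=\langle F_{aa'}(z),G_{aa'}(z')\rangle,\qquad\|F_{aa'}\|\le1,\qquad\|G_{aa'}\|\lesssim2^{|a\wedge a'|}\ln^dN.$$

*Step 2: rounding each block.* We use the following form of [10, Thm. 1.3]. Given finitely many vectors $v_i$ of norm at most one and reals $\pi_i\ge0$, there are random integers $\hat\pi_i\in\{\lfloor\pi_i\rfloor,\lfloor\pi_i\rfloor+1\}$ such that
$$\mathbb E\exp\Big\langle\xi,\sum_i(\hat\pi_i-\pi_i)v_i\Big\rangle\le e^{5\|\xi\|^2}\quad\text{for all }\xi.$$
Below, $\Gamma$ denotes a polylogarithmic factor that may increase from line to line.

If $Nq(\mathcal S_a)<1$, place no agent in $\mathcal S_a$. The first bound in (4) then follows from (8).

Otherwise, replace $Nq|_{\mathcal S_a}$ by atoms $\sum_i\pi_i\delta_{z^i}$ in $\mathcal S_a$ with the same integrals on $V$. Round the weights using the vectors
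$$v_i=\big(1+(J+1)^d\big)^{-1/2}\big(1,\ (F_{aa'}(z^i))_{a'}\big),$$
and place $\hat\pi_i$ agents at $z^i$. We keep the notation $e_a$ for the resulting error, with each agent carrying mass $1/N$.

Take an $N^{-5}$-net in each block $\mathcal S_{a'}$, for a total of $\lesssim(J+1)^dN^{5d}$ points. The subgaussian tail bound and a union bound give an outcome with $|e_a[1]|\le\Gamma/N$ for which the first bound in (4) holds on all the nets. It extends to the whole blocks because $\|\nabla Ke_a\|\lesssim m\kappa^2\lesssim N^3$.

*Step 3: fixing the number of agents.* The total number of agents differs from $N$ by at most $\Gamma$. The block $\mathcal S_0$ contains $\gtrsim N$ agents, so we correct the total by adding or removing agents there. By (8), each such change alters $Ke_0$ by $\lesssim N^{-1}\ln^dN$. The first bound in (4) therefore survives.

Finally, the total variation of $e_a$ is at most $\Gamma4^{-|a|}$. It equals $q(\mathcal S_a)$ for blocks left empty in Step 2. For the other blocks it is at most $2q(\mathcal S_a)+\Gamma/N$, and there $1/N\le q(\mathcal S_a)$. Since $\|e_a[\phi]\|^2=e_a[Ke_a]$, the second bound in (4) follows from the first with $a'=a$. ∎
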